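# Joint Exclusivity by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative random vector is *jointly exclusive* (JE) if, almost surely, at least one of its $n\ge2$ components vanishes. Mohammed (2026) proved that marginals $F_1,\dots,F_n$ on $[0,\infty)$ admit a JE vector if and only if
$$
\tau=\sum_{i=1}^n\overline F_i(0)\le n-1,
$$
and that, for every $\tau$, some vector with these marginals has only $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$ positive components and minimises their number in convex order. We give a shorter proof of the whole theorem. The losses are quantile transforms of successive shifts, modulo one, of a single uniform variable, so they have the right marginals from the outset, and their claim indicators telescope. The claim pattern is that of Madow's systematic sampling, but the proof needs no covering lemma, no severity distributions and no degenerate cases. The same identity handles real-valued risks, arbitrary thresholds and integer caps on nested or disjoint groups.

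*Key words and phrases*: joint exclusivity; mutual exclusivity; convex order; quantile transform; systematic sampling.

## 1 Introduction

An insurer may know the loss distribution of each line of business and yet know little about their joint law. It is then natural to ask which dependence structures the marginals allow, and which of these are extremal (Puccetti and Wang, 2015). For non-negative risks, the classical negative extreme is *mutual exclusivity* (ME), under which at most one line claims. It is available exactly when the claim probabilities add up to at most one (Dhaene and Denuit, 1999). Mohammed (2026) studied the following weaker requirement.

**Definition 1.1.** A non-negative random vector $(X_1,\dots,X_n)$ is *jointly exclusive* (JE) if $\mathbb P(X_1>0,\dots,X_n>0)=0$.

The main theorem of that paper (its Theorem 3.2) determines the marginals compatible with JE and provides a vector whose number of claims is minimal in convex order. Its proof first builds the claim indicators, by wrapping arcs around a circle, and then attaches independent severities to them.

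The indicator step has a long history. The wrap-around construction is the systematic sampling of Madow (1949), which Grimmett (2004) used for apportionment. In risk aggregation, Bernoulli vectors with a minimal sum in convex order were constructed by Bernard et al. (2017, Lemma 3.1) and characterised by Cossette et al. (2025). The existence criterion alone also follows from the pointwise sharpness of the lower Fréchet bound (Rüschendorf, 1981), as Mohammed notes.

Our contribution is to reverse the order of the argument. We define the losses first, as quantile transforms of uniform variables $U_1,\dots,U_n$, so that their marginals need no further verification. These variables are obtained by shifting one uniform variable $U_0$ in such a way that
$$
\mathbf 1\{\text{line }i\text{ claims}\}=\overline F_i(0)+U_{i-1}-U_i .
$$
Summing over $i$ shows that the number of claims differs from its mean by less than one, and the theorem follows.

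Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4 compares it with earlier arguments and applies it to thresholds and caps. Section 5 concludes.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $X_N=(X_1,\dots,X_n)$. For a distribution function $F$, let $\overline F=1-F$ and $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, $u\in(0,1)$. We use the usual quantile transform: by right-continuity of $F$,
$$
F^{-1}(1-u)>x\iff u<\overline F(x),\qquad u\in(0,1),\ x\in\mathbb R, \tag{2.1}
$$
so $F^{-1}(1-U)$ has law $F$ whenever $U$ is uniform.

For a vector $X_N$ with marginals $F_1,\dots,F_n$ on $[0,\infty)$, put
$$
q_i=\overline F_i(0),\qquad \tau=\sum_{i\in N}q_i,\qquad \kappa=\sum_{i\in N}\mathbf 1\{X_i>0\}.
$$
The number of claims $\kappa$ has mean $\tau$, and $X_N$ is JE if and only if $\kappa\le n-1$ almost surely. For bounded random variables, $Z\le_{\mathrm{cx}}Z'$ means that $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for every convex $f:\mathbb R\to\mathbb R$.

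## 3 Main Result

**Theorem 3.1** (Mohammed, 2026). *Let $F_1,\dots,F_n$ be distributions on $[0,\infty)$. They are the marginals of a JE vector if and only if $\tau\le n-1$. Moreover, for every value of $\tau$, there is a vector $X_N^*$ with these marginals whose number of claims $\kappa^*$ lies in $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ and satisfies $\kappa^*\le_{\mathrm{cx}}\kappa$ for every $X_N$ with the same marginals. If $\tau\le n-1$, then $X_N^*$ is JE.*

*Proof.* Let $U_0$ be uniform on $[0,1)$, and set
$$
U_i=(U_{i-1}+q_i)\bmod 1,\qquad X_i^*=F_i^{-1}(1-U_i),\qquad i\in N, \tag{3.1}
$$
discarding the null event that some $U_i$ is zero. A shift modulo one preserves the uniform law, so $X_i^*\sim F_i$.

By (2.1), $X_i^*>0$ if and only if $U_i<q_i$. Now either $U_i=U_{i-1}+q_i\ge q_i$, or $U_i=U_{i-1}+q_i-1<q_i$. In both cases,
$$
\mathbf 1\{X_i^*>0\}=q_i+U_{i-1}-U_i . \tag{3.2}
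$$
Summing gives $\kappa^*=\tau+U_0-U_n$. The integer $\kappa^*$ is thus at distance less than one from $\tau$, so it equals $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$. If $\tau\le n-1$, then $\kappa^*<n$ and $X_N^*$ is JE. Conversely, any JE vector with these marginals has $\tau=\mathbb E\kappa\le n-1$.

Finally, let $f$ be convex, and let $\ell$ be the affine function that agrees with $f$ at $\lfloor\tau\rfloor$ and $\lfloor\tau\rfloor+1$. By convexity, $\ell\le f$ at every integer. As $\kappa^*$ and $\kappa$ both have mean $\tau$,
$$
\mathbb Ef(\kappa^*)=\mathbb E\ell(\kappa^*)=\mathbb E\ell(\kappa)\le\mathbb Ef(\kappa).\qquad\square
$$

Identity (3.2) is a balance equation. Think of $U_i$ as a fund into which line $i$ pays the premium $q_i$, and from which it withdraws one unit if the fund has reached one. Total withdrawals equal total premiums minus the growth of the fund, and the fund always lies in $[0,1)$.

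**Example 3.2.** Let $n=3$, and let each line have claim probability $\frac23$ and a severity uniform on $(0,1)$. Then $\tau=2$ and $X_i^*=(1-\frac32U_i)_+$. According as $U_0$ lies in the first, second or last third of the unit interval, $X_N^*$ equals
$$
\bigl(0,\,W,\,W+\tfrac12\bigr),\qquad\bigl(W+\tfrac12,\,0,\,W\bigr)\qquad\text{or}\qquad\bigl(W,\,W+\tfrac12,\,0\bigr),
$$
where $W$ is uniform on $(0,\frac12)$ in each case. Exactly two lines claim in every period.

The size of a loss in this example depends on which other line claims, so (3.1) is in general not the vector built by Mohammed (2026). Theorem 3.1 asks for no independence between severities and the claim pattern. Where it is wanted, one may multiply the indicators (3.2) by independent severities.

## 4 Further Discussion

### 4.1 Relation to earlier proofs

The construction in Mohammed (2026, Lemma 3.1 and Theorem 3.2) has four steps:

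1. Define arcs on a circle and show that the $i$-th has measure $q_i$.
2. Count lattice points to find how many arcs cover a given point.
3. Introduce severities with survival functions $\overline F_i/q_i$, independent of the pattern, with a separate convention when $q_i=0$.
4. Check that the products of indicators and severities have laws $F_i$.

The shortest variant that we know uses the standard floor form of systematic sampling,
$$
B_i=\lfloor U_0+\sigma_i\rfloor-\lfloor U_0+\sigma_{i-1}\rfloor,\qquad \sigma_i=q_1+\dots+q_i,\quad\sigma_0=0 .
$$
This turns step 2 into a telescoping sum. One must still show that $B_i$ is a Bernoulli variable with mean $q_i$, and then carry out steps 3 and 4.

The indicators (3.2) are exactly these $B_i$, and we claim no novelty for the pattern or for the idea of telescoping. The saving comes from keeping the fractional part $U_i$ of $U_0+\sigma_i$, which the floor discards. It is uniform, and it falls below $q_i$ precisely when $B_i=1$, so it can serve as the quantile level of the entire loss. Steps 1, 3 and 4 are then replaced by one quantile transform, and the values $q_i=0$ and $q_i=1$ need no separate treatment.

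Suitable indicators can also be obtained by pivotal sampling (Deville and Tillé, 1998), or by coupling each new indicator counter-monotonically with the preceding sum, a device used for bounded risks by Embrechts et al. (2015). Both need an induction with a new coupling at each stage, and the indicators must still be converted into losses.

The remaining ingredients are classical. Shifts of one uniform variable appear in simulation as rotation sampling (Fishman and Huang, 1983), and their bivariate copulas are shuffles of Min (Mikusiński et al., 1992). The last paragraph of the proof is the usual chord argument, equivalent to Mohammed's use of interpolation and Jensen's inequality. We have not found the combination (3.1)–(3.2) in earlier work.

### 4.2 Thresholds and hierarchical caps

Mohammed (2026) extends the existence criterion to caps on the number of claims (Theorem 3.16 and Corollary 3.23) and, by a further construction for the losses below the thresholds, to exceedances (Proposition 4.1). Since (3.1) specifies whole losses, it yields all these criteria at once. Recall that a family of sets is *laminar* if any two of its members are disjoint or nested.

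**Corollary 4.1.** *Let $F_1,\dots,F_n$ be distributions on $\mathbb R$, let $l_1,\dots,l_n\in\mathbb R$, and let $\mathcal L$ be a laminar family of non-empty subsets of $N$ with integer caps $c_L$. For $L\in\mathcal L$, write $\tau_L=\sum_{i\in L}\overline F_i(l_i)$ and $\kappa_L=\sum_{i\in L}\mathbf 1\{X_i>l_i\}$. A vector with these marginals and with $\kappa_L\le c_L$ almost surely for all $L\in\mathcal L$ exists if and only if*
$$
\tau_L\le c_L,\qquad L\in\mathcal L .
$$
*Moreover, a single vector minimises all the counts $\kappa_L$, $L\in\mathcal L$, in convex order among the vectors with these marginals.*

*Proof.* Necessity follows from $\mathbb E\kappa_L=\tau_L$. For the rest, relabel the lines so that every $L\in\mathcal L$ is a block of consecutive indices. To do so, list the maximal members of $\mathcal L$, which are disjoint, one after another, and repeat within each of them.

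Apply (3.1) with $q_i=\overline F_i(l_i)$. By (2.1), identity (3.2) holds with $\mathbf 1\{X_i^*>l_i\}$ on the left. For $L=\{a,\dots,b\}$, summation gives
$$
\kappa_L^*=\tau_L+U_{a-1}-U_b\in\{\lfloor\tau_L\rfloor,\lceil\tau_L\rceil\}.
$$
Hence $\tau_L\le c_L$ implies $\kappa^*_L\le c_L$. The chord argument of Theorem 3.1, with $\tau_L$ in place of $\tau$, gives minimality. $\square$

For non-negative risks, zero thresholds and $\mathcal L=\{N\}$, the caps $1$, $m-1$ and $n-1$ give the criteria for ME, $m$-exclusivity and JE, respectively.

## 5 Conclusions

The existence criterion for JE and the convex-order minimality of the number of claims both follow from identity (3.2). Besides the quantile transform, the proof uses only the invariance of the uniform law under shifts and the position of a convex function relative to a chord. The same vector, with shifts equal to the exceedance probabilities and suitably ordered lines, meets every feasible laminar system of integer caps.
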